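# Finding Communities with Loyal Followers: Tight Bounds on the Number of Pair Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Zaman showed that if the nodes of a network are partitioned into cliques, each containing a *loyal follower* with no outside neighbors, then these communities can be found with $O(|V||E|)$ operations. We determine how far this cost can be reduced when the network is accessed only by asking whether two nodes are adjacent. For such networks with $n$ nodes and at most $k\ge2$ communities, finding any $t\le k$ of the communities exactly takes $\Theta(n\min\{k,(nt)^{1/2}\})$ queries deterministically and $\Theta(n\min\{k,(nt)^{1/3}+t\})$ queries with randomization. In particular, with no bound on $k$, a single community costs $\Theta(n^{3/2})$ or $\Theta(n^{4/3})$ queries, respectively. The whole partition can be found deterministically with at most $4n$ more queries than the worst-case optimum for networks with no inter-community edges. In contrast, naming one loyal follower takes $\Omega(n^2)$ queries, even when there are only two communities and both are known.

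## 1 Introduction

In many networks an edge must be measured before it is known. A correlation has to be computed, or a person has to be asked whether two records match. The cost of community detection then depends on how many pairs are examined. We study this cost in the model of Shah and Zaman [1], where communities are disjoint cliques, each has a member with no outside neighbors, and the remaining edges are arbitrary. We ask how much of such a network must be seen to find all of its communities, or only a few.

### 1.1 Prior work

The leader-follower algorithm [1] identifies the loyal followers by distance centrality and builds the communities around them in $O(|V||E|)$ operations. Parthasarathy, Shah and Zaman [2] later replaced centrality by degree and obtained time $O(|E|+|V|\log|V|)$. They state their guarantee for a different model, but the argument applies here too. If degrees and adjacency lists are supplied, their method leaves little room for improvement. With pair queries, computing the degrees already takes quadratic time. In graph theory, these networks are the well-covered simplicial graphs [3]. We use the known fact that every maximal independent set meets each community once.

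Without inter-community edges, our problem is that of learning a partition from same-cluster queries. Reyzin and Srivastava [4] gave an $O(nk)$ algorithm, and $\Omega(nk)$ queries are needed even with randomization [5]. Liu and Mukherjee [6] proved that the exact deterministic optimum for $k$ clusters, with $k$ unknown, is $nk-\binom{k+1}{2}$. In that setting one cluster can be found with $n-1$ queries. Errors have been studied when they are random [7], semi-random [8], or bounded in number [9]. Inter-community edges are persistent adversarial false positives, and there may be $\Theta(n^2)$ of them.

Several ideas below have precedents. Discarding a candidate with each answer is the principle of the classical sink and scorpion algorithms [10]. Shrinking a candidate set and then searching it exhaustively gives the $O(n^{3/2})$ algorithm for kings in tournaments [11]. Ordering candidates by degree comes from [2]. One part of our adversary adapts the lazy coloring argument in the appendix of [6].

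### 1.2 Our contributions

We prove upper and lower bounds that match up to absolute constants for all values of the parameters. Four special cases follow.

| Task | Deterministic | Randomized |
|---|---|---|
| One community | $\Theta(n^{3/2})$ | $\Theta(n^{4/3})$ |
| Any $t$ communities | $\Theta(n^{3/2}t^{1/2})$ | $\Theta(n^{4/3}t^{1/3}+nt)$ |
| All communities, given at most $k\ge2$ | $\Theta(nk)$ | $\Theta(nk)$ |
| One loyal follower | $\Theta(n^2)$ | $\Theta(n^2)$ |

The lower bounds in the third row were known [5, 6]. To our knowledge, the other nontrivial bounds are new.

Thus inter-community edges add little to the cost of finding the whole partition, but they raise the cost of finding one community by a power of $n$. The last row shows that any method which begins by identifying followers, as those of [1, 2] do, needs quadratically many queries.

## 2 Community structure and queries

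### 2.1 Community structure

Write $n=|V|$, and let $N[v]$ consist of $v$ and its neighbors.

**Definition 1** (Shah and Zaman [1]). *A graph $G(V,E)$ is a leader-follower network if $V$ is partitioned into cliques, called communities, such that each community $C$ contains a loyal follower, meaning a node $f$ with $N[f]=C$.*

The partition is unique, because the communities are the inclusion-minimal sets of the form $N[v]$. Let $C(v)$ be the community of $v$, and fix a loyal follower $f(C)$ in each community $C$. We will often use

$$C(v)\subseteq N[v],\qquad\qquad f(C)\in N[v]\iff v\in C. \tag{1}$$

Deleting a community leaves a leader-follower network in which the other communities keep their followers.

### 2.2 Pair queries

A *query* asks whether two nodes are adjacent. To *find $t$ communities* means to output $t$ distinct communities of the algorithm's choice, or all communities if there are fewer than $t$.

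Let $Q_{\rm det}(n,k,t)$ be the least worst-case number of queries with which a deterministic algorithm does this on all leader-follower networks with $n$ nodes and at most $k$ communities. Define $Q_{\rm rand}(n,k,t)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on each such network. Running times refer to a random access machine on which a query or a random integer takes constant time.

## 3 Algorithms

### 3.1 Finding all communities

For each community we keep a list of known members that includes a follower, though we do not know which entry it is.

A *duel* for a node $x$ between two lists queries $x$ against their entries alternately, from the front, continuing with one list if the other runs out. The first list to produce a non-neighbor loses. The entries before that non-neighbor are deleted from the losing list.

**Summary of Algorithm A**

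1. While some node lies in no block, choose such a node as the next *pivot* $v_i$ and query it against the other such nodes. The *block* $B_i$ consists of $v_i$ and the neighbors found.
2. Process the blocks from last to first. For block $B_i$, start a list $L_i=(v_i)$, assign $v_i$ to itself, and do the following.

   (a) For each other $x\in B_i$, query $x$ against the first entry of every $L_j$ with $j>i$. If all answers are no, append $x$ to $L_i$ and assign it to $v_i$. Otherwise hold duels for $x$ among the lists that answered yes, dropping each loser from consideration, until one list remains.

   (b) For each unassigned $x\in B_i$, hold a duel between its remaining list and $L_i$. Assign $x$ to the pivot of the winner.

### 3.2 Finding a few communities deterministically

Every block contains a follower, so a small block can be searched exhaustively.

**Summary of Algorithm B**

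1. Run step 1 of Algorithm A for at most $s=\lceil2\sqrt{nt}\rceil$ pivots. If the blocks cover $V$, finish Algorithm A and stop.
2. Otherwise take the $t$ smallest blocks and read $N[x]$ for every node $x$ in them.
3. For each of these blocks $B_i$, output a smallest set $N[x]$ with $x\in B_i$ and $N[x]\subseteq N[v_i]$.

### 3.3 Finding a few communities with randomization

The randomized algorithm grows a path $v_0,\dots,v_i$ from a node of low degree. The number of new neighbors allowed to a path node halves at each step. When the path cannot be extended, its last two entries determine a community, which is output and deleted.

Neighborhoods here refer to the current network, while $V$ and $n$ refer to the original one. Put

$$m=(n^2/t)^{1/3},\qquad b_i=4m/2^i,\qquad U_i=\bigcup_{j\le i}N[v_j],\qquad A_i=U_i\setminus U_{i-1},$$

where $U_{-1}=\emptyset$.

To *screen* a node $x$, we first run a test that probes $\tau\le n$ nodes for membership in $N[x]$. Then, with probability $\tau/n$, we read all of $N[x]$. We *accept* $x$ if we read $N[x]$ and find that $x$ is *good*. There are two tests, each with its own meaning of good.

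- **Seed test.** Here $x$ is good if $|N[x]|\le4m$. Probe independent uniform nodes of $V$, and let $H_j$ count the members of $N[x]$ among the first $j$ probes. Stop at the first $j\ge1$ with $H_j\ge2mj/n$, or after $n$ probes.
- **Extension test at level $i$.** Here $x$ is good if $|N[x]\setminus U_i|\le b_{i+1}$. Probe $V$ in uniformly random order. Stop at the first member of $N[x]\setminus U_i$, or after $n$ probes.

**Summary of Algorithm C**

1. Run step 1 of Algorithm A for at most $\lceil(nt)^{1/3}+t\rceil$ pivots. If the blocks cover $V$, finish Algorithm A and stop. Otherwise discard the pivots and blocks.
2. Go through $V$ once, screening each undeleted node with the seed test. When a node is accepted, make it $v_0$ and repeat the following *move* until the path is empty. Halt as soon as $t$ communities have been output.

   (a) Let $v_i$ be the last entry of the path. Screen the nodes $x\in A_i$ with the extension test, in nondecreasing order of $|N[x]\cap N[v_i]|$. Append the first accepted node as $v_{i+1}$, which ends the move. We allow $v_1=v_0$.

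   (b) If no node is accepted, output $N[v_{i-1}]\cap N[v_i]$, delete this set from the network, and remove the last two entries of the path.
3. If the pass ends with fewer than $t$ outputs, run Algorithm A on the remaining network to supply the rest.

### 3.4 Main results

**Theorem 1.** *For all $2\le k\le n$ and $1\le t\le k$,*

$$Q_{\rm det}(n,k,t)=\Theta\big(n\min\{k,(nt)^{1/2}\}\big),\qquad Q_{\rm rand}(n,k,t)=\Theta\big(n\min\{k,(nt)^{1/3}+t\}\big),$$

*with absolute constants. Algorithms B and C attain these bounds in time and expected time, respectively. They do not need to know $k$ and never err on a leader-follower network. For $n\ge4$, the lower bounds hold even for connected networks with diameter at most $3$ and $\Omega(n^2)$ edges.*

**Theorem 2.** *On a leader-follower network with exactly $k$ communities, Algorithm A finds all of them, without knowing $k$, in time $O(nk)$ and with at most $nk-\binom{k+1}{2}+4n$ queries.*

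By [6], no deterministic algorithm that is not told $k$ can improve this worst-case bound by more than $4n$, even on disjoint unions of cliques.

**Theorem 3.** *For $n\ge8$, outputting a loyal follower with probability at least $2/3$ requires $\Omega(n^2)$ queries in the worst case. This holds even on leader-follower networks with two communities, both given to the algorithm.*

## 4 Hard networks

We now describe the constructions behind Theorem 1. They are analyzed in Section 5.

### 4.1 Random cliques with intruders

Give each node an independent uniform label in $\{1,\dots,K\}$. Let $W_1,\dots,W_K$ be the label classes, and let $G_0$ be the disjoint union of cliques on them.

To perturb $G_0$, make the following choices independently:

- a uniform node $z\in V$;
- a uniform ordered pair $(u_i,f_i)$ of distinct nodes in each $W_i$;
- a *mark* on each class, placed with probability $p=\min\{1,3/t\}$.

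Let $T$ consist of $z$ and the nodes $u_i$ of the marked classes, which we call *intruders*. Delete all edges at $z$, delete $u_if_i$ for each marked class, and make $T$ a clique. Call the result $G_1$.

If $z$ differs from all the $u_i$ and $f_i$, then $G_1$ is a leader-follower network. Its communities are $T$, with follower $z$, and the sets $W_i\setminus T$, with followers $f_i$. No marked class is a community of $G_1$.

### 4.2 An adaptively built network

Against deterministic algorithms we use an adversary with integer parameters $K$ and $\beta$. The *load* of a node is the number of queried pairs containing it.

All nodes start *free*. A node may later join one *group*, after which it is no longer free. There are $K+1$ initially empty groups called *pools*. The other groups are *broods*, which have $\beta$ members and an associated *parent* node. A brood together with its parent is a *cell*.

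The adversary answers according to the current graph, in which every group is a clique and every parent is joined to its broods. It also *concedes* certain cells, which will be true communities. A brood is *dead* if

- all of its members are parents, or
- one of its members is the parent of a conceded cell.

Otherwise the brood is *live*.

**Summary of the updates after each answer**

1. For each endpoint of the query in turn, if it is free and has load $K$, put it in a pool containing no node with which it has been queried.
2. For each endpoint $v$ in turn, if its load has just reached $\lceil n/10\rceil$ and it lies in no conceded cell, do the following.

   (a) Choose $3\beta$ free nodes, none queried with $v$ or with another of them. Split them into three broods with parent $v$.

   (b) While some parent outside the conceded cells has exactly one live brood, concede the cell of that brood.

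Edges are added only on unqueried pairs, so all earlier answers remain valid.

## 5 Proofs

### 5.1 Proof of Theorem 2

The pivots are pairwise non-adjacent, so the communities $C_i=C(v_i)$ are distinct. By (1), a follower can enter only the block of a pivot in its own community. Hence there are exactly $k$ pivots, and $f(C_i)\in B_i$. Also $C_j\subseteq B_1\cup\dots\cup B_j$, so every node of $B_i$ belongs to some $C_j$ with $j\ge i$.

Call $L_j$ *valid* if $f(C_j)\in L_j\subseteq C_j$. A duel for $x$ between two valid lists ends, because $x$ is non-adjacent to at least one of the two followers. If $L_j$ loses, then $x\notin C_j$. The deleted entries are neighbors of $x$, so none of them is $f(C_j)$. Thus duels preserve validity, and the list of $C(x)$ never loses.

Suppose the lists $L_j$ with $j>i$ are valid. A node appended to $L_i$ lies in none of these $C_j$, so it lies in $C_i$. The node $f(C_i)$ either is $v_i$ or receives only negative answers and is appended. So $L_i$ is valid after step 2(a). Every unassigned $x\in B_i$ has the list of $C(x)$ among its contestants, and is therefore assigned correctly in step 2(b). Downward induction proves correctness.

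Outside the duels, a non-pivot in $B_i$ is queried against $i$ pivots and $k-i$ list entries. Pairs of pivots account for $\binom k2$ queries. These total

$$(n-k)k+\binom k2=nk-\binom{k+1}2.$$

Let $\lambda$ be the number of nodes ever placed in lists. Each duel in step 2(a) deletes at least the first entry of the loser, so there are at most $\lambda$ such duels. Step 2(b) holds $n-\lambda$ duels in all. A duel that deletes $d$ entries makes at most $2(d+1)$ queries. All duels together therefore cost at most $2\lambda+2n\le4n$. The running time is $O(nk)$. ∎

### 5.2 The deterministic upper bound

If the network has $k'\le s$ communities, Algorithm B stops in step 1 and costs $O(nk')$.

Otherwise $k>s$ and there are $s\ge2t$ disjoint blocks. Each of the $t$ smallest has at most $n/(s-t)\le2n/s$ nodes. The cost is $O(ns+n^2t/s)=O(n\sqrt{nt})$.

If $N[x]\subseteq N[v_i]$, then $f(C(x))\in N[v_i]$, so $C(x)=C_i$ and $N[x]\supseteq C_i$. The node $f(C_i)\in B_i$ attains equality. Step 3 therefore outputs $C_i$.

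### 5.3 The randomized upper bound

We first note a property of the extension test:

$$\text{the follower }f(C(v_i))\text{ is accepted whenever it is screened at level } i. \tag{2}$$

Indeed, its neighborhood lies in $U_i$, so it is good and $\tau=n$.

**Lemma 1.** *Step 2(b) of Algorithm C is reached only when $i\ge1$, and it outputs a community.*

*Proof.* We maintain three invariants along the path.

1. $|A_j|\le b_j$.
2. $v_j\in A_{j-1}$ for $j\ge1$.
3. If $j\ge1$ and $C(v_j)=C(v_{j-1})$, then this community equals $N[v_{j-1}]\cap N[v_j]$.

They hold for a new seed, and the first two hold by construction when a node $x$ is appended after $v_i$.

For the third, suppose $C(x)=C(v_i)=C$. If $f(C)\in N[v_j]$ for some $j<i$, then $v_j\in C$ and $x\in N[v_j]$, contradicting $x\in A_i$. Hence $f(C)\in A_i$. By (2), $x$ comes no later than $f(C)$ in the order, so

$$|N[x]\cap N[v_i]|\le|N[f(C)]\cap N[v_i]|=|C|.$$

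The set on the left contains $C$, so it equals $C$.

Now suppose no node is accepted, and let $C=C(v_i)$. By (2), $f(C)\notin A_i$. Thus $f(C)\in N[v_j]$ for some $j<i$, which gives $i\ge1$, $v_j\in C$ and $v_i\in N[v_j]$. Invariant 2 gives $v_i\notin U_{i-2}$, so $j=i-1$. By invariant 3, the output is $C$.

Since $v_i\notin U_{i-2}$, none of $v_0,\dots,v_{i-2}$ lies in $C$. Deleting $C$ removes the same set from every neighborhood, so the invariants persist on the remaining path. ∎

**Lemma 2.** *Conditional on the past, screening has the following properties.*

*(a) A good node costs at most $2n\Pr(\text{it is accepted})$ queries in expectation.*

*(b) A node that is not good costs at most $n/m$ in expectation with the seed test, and at most $2n/b_{i+1}$ with the extension test at level $i$.*

*(c) With the seed test, a node with $|N[x]|\le m$ is accepted with probability at least $1/2$.*

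*Proof.* The expected cost of screening is at most $2\mathbb E\tau$. A good node is accepted with probability $\mathbb E\tau/n$. This proves (a).

For the seed test, put $\theta=2m/n$ and $\rho=|N[x]|/n$. The stopping rule gives $H_\tau\le\theta\tau+1$, and Wald's identity gives $\mathbb EH_\tau=\rho\,\mathbb E\tau$. If $x$ is not good, then $\rho>2\theta$, so $\mathbb E\tau\le1/\theta$. For the extension test, if $g=|N[x]\setminus U_i|>b_{i+1}$, then $\mathbb E\tau=(n+1)/(g+1)\le n/g$. This proves (b).

For (c), draw all $n$ probes in advance. The averages $H_n/n,\dots,H_1/1$, in this order, form a nonnegative martingale with mean $\rho\le\theta/2$. By Doob's maximal inequality, one of them reaches $\theta$ with probability at most $1/2$. Otherwise $\tau=n$ and $x$ is accepted. ∎

If Algorithm C stops in step 1, Theorem 2 gives the claimed cost. Otherwise $k>(nt)^{1/3}+t$, and it suffices to bound the expected cost by $O(n^{4/3}t^{1/3}+nt)$. Step 1 is within this bound. The other costs are as follows.

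*Seeds.* Each accepted seed leads to an output, so at most $t$ are accepted. By Lemma 2, all seed screenings cost at most $n^2/m+2nt$ in expectation.

*Moves.* Since $A_i$ is empty when $b_i<1$, the path has $O(\log n)$ entries. Each output removes two entries, so there are $O(t+\log n)$ moves. A move screens at most $b_i$ nodes and accepts at most one. Its expected screening cost is at most $b_i\cdot2n/b_{i+1}+2n=6n$.

*Ordering.* Computing the order at level $i$ takes at most $|A_i||U_i|\le32m^2/2^i$ queries. At a fixed level, at most $t$ moves produce an output. At most $t+1$ append a node, because an output occurs between any two of these. Summing over the levels gives $O(tm^2)$.

*Step 3.* At most $n/m$ communities have more than $m$ nodes. Every other surviving community had its follower screened as a seed. By Lemma 2(c), the expected number of seed screenings of nodes with $|N[x]|\le m$ is at most $2t$. By Theorem 2, step 3 costs $O(n^2/m+nt)$ in expectation.

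The total is

$$O(n^2/m+tm^2+nt+n\log n)=O(n^{4/3}t^{1/3}+nt).$$

The expected time has the same order. Counting sort and the updates to the sets $A_j$ take $O(n)$ time per move, and a random order can be generated at constant cost per probe. Truncating the run at three times the bound on its expected cost gives the upper bound on $Q_{\rm rand}$.

### 5.4 The randomized lower bound

We regard an algorithm with at most $q$ queries as defined on all graphs, with arbitrary output outside the promised class.

**Lemma 3.** *Let $X$ be uniform on $K$ values. If a deterministic procedure adaptively asks $J$ questions of the form "is $X=a$?", then it receives a yes with probability at most $2\mathbb EJ/K$.*

*Proof.* Suppose it tries $r$ distinct values when all answers are no. The probability of a yes is $r/K$. The $i$th value is tried unless $X$ is one of the earlier values. Hence $\mathbb EJ\ge\sum_{i=1}^r(1-(i-1)/K)\ge r/2$. ∎

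Apply this to the label of one node of $G_0$, conditioning on the other labels and the algorithm's coins, and then sum over the nodes. In expectation, at most $4q/K$ nodes occur in a query answered yes. Therefore

$$\Pr(\text{the run on }G_0\text{ finds an edge at }z)\le\frac{4q}{nK}. \tag{3}$$

Let $n$ exceed a sufficiently large constant, and take

$$K=\min\Big\{k-1,\ \lfloor n/100\rfloor,\ \max\{t,\lfloor(nt)^{1/3}\rfloor\}\Big\}=\Omega\big(\min\{k,(nt)^{1/3}+t\}\big).$$

Suppose $q\le nK/1000$. We run the algorithm with the same coins on $G_0$ and on a second network with at most $K+1\le k$ communities. A valid algorithm must be correct on both with probability at least $1/3$. We show that it is not.

*Case $K\le t$.* Obtain the second network by deleting all edges at $z$. By (3), the runs differ with probability at most $0.004$. A correct output on $G_0$ lists every nonempty class. The class of $z$ remains a community only if it is $\{z\}$, which has probability $(1-1/K)^{n-1}\le e^{-99}$. So both runs are correct with probability less than $1/3$.

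*Case $K>t$.* Now $K^3\le nt$, and hence $K<\sqrt n$. Put $w=n/(2K)$. Use $G_1$ from Section 4.1, unless some class has fewer than $w$ nodes or $z$ is one of the $u_i,f_i$. In these exceptional cases use $G_0$ again. By the Chernoff bound, they have probability at most $Ke^{-n/(8K)}+2K/n\le0.01$.

Condition on the coins and on a labeling in which all classes have at least $w$ nodes. This fixes the queries and the output on $G_0$. Apart from edges of $G_0$ at $z$, a changed pair has one of three forms. A fixed pair is

- $\{u_i,f_i\}$ for a marked class with probability at most $4p/w^2$;
- a pair of intruders with probability at most $p^2/w^2$;
- $z$ together with an intruder with probability at most $2p/(nw)$.

These probabilities sum to at most

$$\frac{7p}{w^2}\le\frac{84K^2}{tn^2}\le\frac{84}{nK}.$$

Together with (3), this shows that the runs differ with probability at most $88q/(nK)\le0.088$.

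A correct output on $G_0$ lists $t$ classes. It is also correct on $G_1$ only if none of them is marked, which has probability $(1-p)^t\le e^{-3}<0.05$. Both runs are therefore correct with probability at most $0.01+0.088+0.05<1/3$.

It follows that $Q_{\rm rand}(n,k,t)>nK/1000$. For bounded $n$ it suffices that one query is necessary. This holds because the complete graph has no community in common with the graph obtained by isolating one of its nodes.

### 5.5 The deterministic lower bound

Let $h=\lfloor\min\{k,\sqrt{nt}\}/1200\rfloor$. If $h=0$, the required bound is $\Omega(n)$ and follows from Section 5.4. Otherwise, suppose an algorithm makes at most $hn$ queries, without repetition. Use the adversary of Section 4.2 with

$$K=20h,\qquad \beta=\lfloor20h/t\rfloor+1.$$

Then $h\le n/1200$ and $h\beta\le20h^2/t+h\le n/600$.

**The adversary can always act.** A suitable pool exists because there are $K+1$ pools. The loads sum to at most $2hn$. Thus there are at most $20h$ parents, at most $n/10$ nodes in pools, and at most $60h\beta\le n/10$ nodes in broods. At least $0.8n$ nodes are always free.

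After update 1, every free node has load less than $K$. Greedy coloring therefore splits any set of free nodes into at most $K$ classes containing no queried pair. A new parent has not been queried with at least $0.6n$ free nodes. One class of these has at least $0.6n/K\ge3\beta$ nodes, as required.

Since $K<n/10$, a parent is never free. So a member of a brood can become a parent only after the parent of that brood did.

**Lemma 4.** *After every round of updates, the conceded cells are disjoint and their broods are live. Every parent outside them has at least two live broods. Fewer than $t$ cells are conceded.*

*Proof.* New broods are live. Making $v$ a parent can kill only the brood containing $v$, and the same is true of conceding a cell with parent $v$. Thus at any moment at most one parent outside the conceded cells has fewer than two live broods, and it has exactly one. Update 2(b) continues until there is no such parent.

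Suppose the cell of a brood $X$ with parent $v$ is being conceded. The node $v$ lies in no earlier conceded cell. Any other cell containing a node $x\in X$ has $x$ as its parent, and is not conceded because $X$ is live. This proves disjointness. Afterwards no member of $X$ is made a parent or has one of its own cells conceded, so $X$ stays live.

Let $c$ cells be conceded. Their parents are distinct, and each has two dead broods. At most $20h/\beta$ broods consist entirely of parents, and at most $c$ contain the parent of a conceded cell. Hence $2c\le20h/\beta+c$, so $c<t$. ∎

**Two ways to cover the parents.** When the algorithm stops, choose distinct live broods $X_1(v)$ and $X_2(v)$ for every parent $v$ outside the conceded cells. For $j=1,2$, build a family $\mathcal F_j$ as follows. Start with the conceded cells and visit the parents in order of creation. Whenever $v$ is not yet covered, add the cell of $X_j(v)$.

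The cells of $\mathcal F_j$ are disjoint. Indeed, a node $x\in X_j(v)$ could have been covered earlier only by a cell with parent $x$. Such a cell is not conceded, since $X_j(v)$ is live. Nor has it been added, since $x$ is visited after $v$.

Each family covers all parents, and the two families share only the conceded cells. Each of their cells has a live brood, which contains a non-parent. The closed neighborhood of that node is exactly the cell.

**Lemma 5.** *Let $j\in\{1,2\}$, and let $Z$ be a set of at most two free nodes containing no queried pair. Some leader-follower network with at most $k$ communities agrees with all answers and has the following properties. The set $Z$ is a community if it is nonempty, and every community without a free node belongs to $\mathcal F_j$.*

*Proof.* Take the cells of $\mathcal F_j$ as communities. Set $Z$ aside and make it a clique. We treat the groups one at a time, assuming for now that at least $n/2$ unused free nodes are always available.

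Let $Y$ be the uncovered part of a group, if it is nonempty, and let $\ell(Y)$ be its total load. Its nodes are non-parents outside the conceded cells, so each has load less than $n/10$. By averaging, some unused free node $z$ has been queried with at most $2\ell(Y)/n$ nodes of $Y$. Call these nodes exceptional.

Join $z$ to all non-exceptional nodes of $Y$. This forms a community with follower $z$. Join each exceptional node to its own unused free node with which it has not been queried. This forms a two-node community whose free node is a follower.

There are at most $K+1+60h\le81h$ groups and at most $2(2hn)/n=4h$ exceptional nodes. So we use at most $85h+2$ free nodes, including $Z$. At least $0.8n-87h\ge n/2$ remain, which justifies the assumption.

Finally, split the remaining free nodes into at most $K$ classes with no queried pair, and make each class an isolated clique.

All added edges are unqueried pairs, and none touches a cell of $\mathcal F_j$. The resulting parts partition $V$, and each is a clique with a follower. Their number is at most $20h+1+85h+20h\le126h\le k$. ∎

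**The algorithm fails.** A correct output either lists $t$ sets or covers $V$. Fewer than $t$ cells are conceded, and they contain no free node. So the output must include a set $S$ that is not a conceded cell.

If $S$ contains a free node $z$, choose $Z\ne S$ of the form $\{z\}$ or $\{z,z'\}$, where $z'$ is free and has not been queried with $z$. If $S$ contains no free node, take $Z=\emptyset$ and choose $j$ with $S\notin\mathcal F_j$. In both cases Lemma 5 gives a network consistent with the answers in which $S$ is not a community. Hence $Q_{\rm det}(n,k,t)>hn$.

### 5.6 Dense connected networks

Take a leader-follower network $G$ on $n'=\lfloor n/2\rfloor$ nodes. Add a copy of every node, and a second copy of one node if $n$ is odd. Join each copy of $v$ to all nodes of $N_G[v]$, and join all copies to one another.

The new graph has diameter at most $3$ and $\Omega(n^2)$ edges. Each old community together with its copies is a community, with the same follower as before. Each query to the new graph can be answered with at most one query to $G$.

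Apply the lower bounds with parameters $n'$, $\min\{k,n'\}$ and $\min\{t,n'\}$. This changes them only by constant factors and completes the proof of Theorem 1. ∎

### 5.7 Proof of Theorem 3

Let $r=\lfloor n/4\rfloor\ge2$. Partition $V$ into known sets $P,Q,P',Q'$ with $|P|=|P'|=r$ and $|Q|,|Q'|\ge r$. Make $P\cup Q$ and $P'\cup Q'$ cliques, and join $Q$ completely to $Q'$. Independently give each node of $P$ one uniform neighbor in $Q'$, and each node of $P'$ one uniform neighbor in $Q$. Call this graph $\Gamma_0$.

Choose uniform nodes $a\in P$ and $a'\in P'$, and delete their random edges to obtain $\Gamma_1$. This is a leader-follower network with communities $P\cup Q$ and $P'\cup Q'$. Its only loyal followers are $a$ and $a'$.

By Lemma 3, a run with $q$ queries on $\Gamma_0$ finds at most $2q/r$ of the random edges in expectation. So it differs from the run on $\Gamma_1$ with probability at most $2q/r^2$. Its output on $\Gamma_0$ is independent of $a$ and $a'$, and equals one of them with probability at most $1/r$. Success on $\Gamma_1$ therefore requires $2q/r^2+1/r\ge2/3$, which gives $q\ge r^2/12$. ∎

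## 6 Discussion and conclusion

With pair queries, the $O(|V||E|)$ bound for leader-follower networks can be reduced to $O(nk)$, and no further. Finding only $t$ communities is cheaper once $k$ is large enough, and the saving depends on whether randomness is allowed. A loyal follower is useful even when it is never identified: the algorithms need only a set known to contain one.

Disjointness of the communities is essential. A complete graph with one edge removed is the union of two overlapping cliques, each with a loyal follower. Distinguishing it from the complete graph means searching for a single missing edge, which takes $\Omega(n^2)$ queries.

Two questions remain. First, which limits on overlap still permit subquadratic detection? Second, can the additive term $4n$ in Theorem 2 be replaced by $o(n)$?
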